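\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\lo}{\underline{\nu}}
\newcommand{\hi}{\overline{\nu}}
\allowdisplaybreaks

\begin{document}
\title{Channel Conditions for the Optimality of Jointly Decoding Several Interferers in $K$-user Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a simple Han-Kobayashi (S-HK) scheme for the $K$-user Gaussian interference channel, each receiver decodes some interferers and treats the rest as noise. Its sum rate is the least of a family of bounds, one for each fractional partition of the users into jointly decoded blocks. Chaluvadi, Madhuri and Bhashyam found conditions under which such a bound is the sum capacity when the blocks are single users, apart from at most one pair. We extend both of their results to arbitrary block sizes and weights, for blocks that contain the user of their receiver. For every $K\ge4$, this gives the exact sum capacity on an open set of fully connected channels where a multiple access constraint on $K-1$ users is active. We also prove necessary conditions that are valid for almost every channel. They determine which ordinary partitions can make an S-HK scheme optimal on a set of positive measure. They are also sufficient at high SNR for generic exponents, provided that undecoded interference is below the noise and decoded interference outside the active blocks is very strong.
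\end{abstract}

\section{Introduction}
For the 2-user Gaussian interference channel (GIC), the sum capacity is known under strong \cite{car,sato,hk}, mixed \cite{mk} and noisy \cite{mk,skc,av} interference. Tan and Jafar \cite{tj} recently enlarged the 2-user regime in which treating interference as noise (TIN) is optimal. All these capacities are achieved by simple Han-Kobayashi (S-HK) schemes, which use one full-power Gaussian codebook per user and no time sharing.

For $K$ users, conditions for the optimality of TIN appear in \cite{skc08,av}. Chaluvadi, Madhuri and Bhashyam \cite{cmb} extended those of \cite{skc08} to S-HK schemes, building on the many-to-one results of \cite{gcb}. Their sum capacities are sums of single-user rates and at most one two-user multiple access channel (MAC) bound. Several two-user MAC bounds occur together in the strong cyclic GIC \cite{zy}, where each receiver hears one interferer. Other exact results assume that gains are equal, proportional or of rank one \cite{sjvj,jv,tun,far}. We know of no open set of GICs on which the sum capacity has been shown to involve a MAC bound on three or more users. The obstacle is alignment: a receiver that can decode each interferer separately may be unable to recover them from their sum.

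In this paper, we prove a converse that allows any number of jointly decoded blocks, with arbitrary sizes and fractional weights (Theorem \ref{thm:conv}). It contains both converses of \cite{cmb}. It also yields open sets of fully connected channels on which a $(K-1)$-user MAC bound enters the sum capacity (Theorem \ref{thm:open}). The idea is that every active constraint forces some received signal to be nearly Gaussian. This limits the power levels at which a codebook can carry structure, and interferers confined to well separated levels cannot align.

We then show that, for almost every channel, separation of levels is also necessary (Theorem \ref{thm:nec}). This settles which bounds with integer weights can make an S-HK scheme optimal on a set of positive measure (Corollary \ref{cor:part}). For generic exponents at high SNR, the necessary and the sufficient conditions coincide if undecoded interference is below the noise and decoded interference outside the active blocks is very strong (Theorem \ref{thm:high}).

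\section{Channel model and simple HK schemes}
We consider the real GIC
\[
y_i=\sum_{j\in[K]}h_{ij}x_j+z_i,\qquad h_{ii}=1,\quad z_i\sim\mathcal N(0,1),\quad i\in[K]=\{1,\dots,K\},
\]
with power constraints $P_j>0$. Its sum capacity under vanishing average error probability is $C_{sum}$. Logarithms are natural.

An S-HK scheme splits $\{j\ne i:h_{ij}\ne0\}$ into a set $I(i)$ that receiver $i$ treats as noise and a set $D(i)$ that it decodes. A \emph{block} is a pair $B=(i,J)$ with $\emptyset\ne J\subseteq D(i)\cup\{i\}$. We write $k\in B$ for $k\in J$ and $h_{Bk}=h_{ik}$. The users in $J\setminus\{i\}$ are the \emph{interferers} of $B$. Put
\[
Q_i=\sum_{j\in I(i)}h_{ij}^2P_j,\qquad N_B=1+Q_i+\sum_{j\in J}h_{ij}^2P_j,\qquad C_B=\frac12\log\frac{N_B}{1+Q_i}.
\]
The scheme achieves all $R\ge0$ with $R(J):=\sum_{j\in J}R_j\le C_B$ for every block. By linear programming duality, its sum rate is
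\begin{equation}
S=\min_\lambda\sum_B\lambda_BC_B,\label{eq:S}
\end{equation}
over $\lambda\ge0$ with $\sum_{B\ni k}\lambda_B\ge1$ for all $k$. Removing a user from a block strictly lowers $C_B$. Every minimizer therefore has $\sum_{B\ni k}\lambda_B=1$ for all $k$, that is, it is a \emph{fractional partition}. Given $\lambda$, a block is \emph{active} if $\lambda_B>0$, and receiver $i$ is active if $\mu_i:=\sum_J\lambda_{(i,J)}>0$.

We use three standard facts about this linear program.
\begin{itemize}
\item If a feasible $R$ is tight exactly on the active blocks of a fractional partition $\lambda$, and their incidence vectors are linearly independent, then $\lambda$ is the unique minimizer.
\item A unique minimizer is a vertex. Its active blocks have linearly independent incidence vectors and are tight for every optimal $R$.
\item A unique minimizer remains so under small changes $\delta_B$ of the $C_B$, and $S$ then changes by $\sum_B\lambda_B\delta_B$.
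\end{itemize}

\section{Sum Capacity Results}
We first give conditions under which a bound in \eqref{eq:S} is an upper bound on $C_{sum}$. Fix a scheme and a fractional partition $\lambda$ with $i\in J$ for every active block $(i,J)$. The conditions involve the following free choices.
\begin{itemize}
\item For each active receiver $i$, a number $\rho_i\in(0,1]$. Put $\sigma_i=(1+Q_i)/\rho_i$, and $M_B=\sigma_i^2+\sum_{j\in J}h_{ij}^2P_j$ for $B=(i,J)$.
\item For each user $k$, an active block $c(k)\ni k$. Put $u_k=M_{c(k)}/h_{c(k)k}^2$.
\item A set $U$ of users that contains $I(i)$ for every active $i$. For each $j\in U$, an active block $b(j)\ni j$ whose users all lie in $U$, and numbers $s_j>0$, $w_j\ge0$. Put $p_j=P_j+s_j$.
\end{itemize}
Order the interferers of each active block $B$ by increasing $|h_{Bk}|$, breaking ties arbitrarily, and call this order $\prec_B$. Define
\[
L_k=\sum_{i\text{ active}:\,k\in I(i)}\frac{\mu_ih_{ik}^2p_k}{1+Q_i-\rho_i^2},\qquad
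\tau_k=\sum_{B\text{ active}}\lambda_B\sum_{l:\,k\prec_Bl}\frac{4h_{Bk}^2u_k}{h_{Bl}^2}.
\]
For $b(j)=(i,J)$, let $\theta_{jk}=4h_{ik}^2p_k/(h_{ij}^2s_j-\sigma_i^2)$ if $k\in J\setminus\{j\}$, and $\theta_{jk}=0$ otherwise. Condition \eqref{eq:B} below makes this denominator positive whenever it occurs.

\begin{theorem}\label{thm:conv}
Let $\lambda$ be a fractional partition with $i\in J$ for every active block $(i,J)$. Suppose the choices above can be made so that
\begin{align}
\sum_{j\in I(i)}h_{ij}^2s_j&\le1-\rho_i^2&&\text{for every active }i,\label{eq:A}\\
\sigma_i^2+4\sum_{k\in J\setminus\{j\}}h_{ik}^2p_k&\le h_{ij}^2s_j&&\text{for }j\in U,\ b(j)=(i,J),\label{eq:B}\\
L_k+\sum_{j\in U}w_j\theta_{jk}&\le w_k&&\text{for }k\in U,\label{eq:C}
\end{align}
and, for every active block $B=(i,J)$,
\begin{align}
\sigma_i^2&\le h_{il}^2&&\text{for its first interferer }l\text{, if any},\label{eq:D1}\\
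4\Big(\sigma_i^2+\sum_{k\prec_Bl}h_{ik}^2u_k\Big)&\le h_{il}^2&&\text{for its other interferers }l,\label{eq:D2}\\
\sum_{j:\,b(j)=B}w_j+\sum_{k:\,c(k)=B}\tau_k&\le\lambda_B.\label{eq:E}
\end{align}
Then $C_{sum}\le\sum_B\lambda_BC_B$. If $\lambda$ also attains the minimum in \eqref{eq:S}, the S-HK scheme achieves the sum capacity
\[
C_{sum}=\sum_{(i,J)}\frac{\lambda_{(i,J)}}2\log\left[1+\frac{\sum_{j\in J}h_{ij}^2P_j}{1+Q_i}\right].
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:conv}. In outline, each active block $B$ gets a genie signal, and a code loses the amount $\Delta_B$ by which the entropy of this signal falls short of its Gaussian value. The code can gain from non-Gaussian undecoded interference and from alignment within a block. Conditions \eqref{eq:A}--\eqref{eq:C} bound the first gain linearly in the $\Delta_B$, and \eqref{eq:D1}--\eqref{eq:D2} do the same for the second. By \eqref{eq:E}, the losses cover the gains.
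\end{proof}

If no active receiver treats interference as noise, we can take $U=\emptyset$ and $\rho_i=1$, and only \eqref{eq:D1}--\eqref{eq:E} remain. Otherwise the following choice is convenient.

\begin{lemma}\label{lem:choice}
Fix $\rho$, $U$ and $b$. For $b(j)=(i,J)$, put $r_j=P_j+\sigma_i^2/h_{ij}^2$ and $F_{jk}=h_{ik}^2/h_{ij}^2$ for $k\in J\setminus\{j\}$. Let the other entries of $F$ be zero. If $F$ has spectral radius below $1/8$, then $p=(\bI-8F)^{-1}r$ satisfies \eqref{eq:B}, and some $w\ge0$ with $\sum_jw_j\le2\sum_kL_k$ satisfies \eqref{eq:C}.
\end{lemma}
\begin{proof}
We have $p\ge r$ and $h_{ij}^2s_j=\sigma_i^2+8\sum_{k\in J\setminus\{j\}}h_{ik}^2p_k$. Hence \eqref{eq:B} holds and each row of $\theta$ sums to at most $1/2$. Take $w=\sum_{t\ge0}(\theta^{T})^tL$.
\end{proof}

The next theorem shows that the converse and achievability conditions can hold together for large blocks.

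\begin{theorem}\label{thm:open}
Let $K\ge4$. Fix any S-HK scheme for the fully connected GIC in which
\[
B_1=(1,\{1,\dots,K-1\}),\qquad B_k=(k,\{k,K\})\ \ (2\le k\le K-1),\qquad B_K=(K,\{K,1\})
\]
are blocks. On a nonempty open set of gains and powers, the unique minimizer in \eqref{eq:S} has exactly these active blocks, and
\begin{equation}
C_{sum}=S=\frac{K-2}{K-1}\,C_{B_1}+\frac1{K-1}\sum_{k=2}^KC_{B_k}.\label{eq:hub}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:open}.
\end{proof}

We now turn to necessary conditions. Call a channel \emph{regular} for a scheme if the minimizer $\lambda$ in \eqref{eq:S} is unique and $h_{il}\ne h_{ik}h_{kl}$ for any two distinct interferers $k,l$ of an active block $(i,J)$.

Almost every channel is regular. Indeed, there are finitely many vertices, and all are rational. For two distinct vertices, $\sum_B(\lambda_B-\lambda'_B)C_B$ has the sign of a polynomial in the variables $h_{ij}^2P_j$, obtained by exponentiating and clearing denominators. This polynomial is nonzero by unique factorization, because the $N_B$ and the nonconstant $1+Q_i$ are pairwise nonproportional affine forms.

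For a regular channel, define
\[
\lo_k=\max\Big(\{1+Q_k\}\cup\Big\{\frac{N_B}{h_{ik}^2}:B=(i,J)\text{ active},\ k\in D(i)\setminus J\Big\}\Big),\qquad
\hi_k=\min_{B\ni k\text{ active}}\frac{N_B}{h_{Bk}^2}.
\]
The \emph{window} of user $k$ at receiver $i$ is the open interval $(h_{ik}^2\lo_k,\,h_{ik}^2\hi_k)$. We show in \eqref{eq:win} that $\lo_k<\hi_k$. For $\kappa\in\mathbb R^K$, put $\phi_B(\kappa)=\sum_{j\in B}h_{Bj}^2\kappa_j$ and $\psi_i(\kappa)=\sum_{j\in I(i)}h_{ij}^2\kappa_j$.

\begin{theorem}\label{thm:nec}
If the channel is regular and $C_{sum}=S$, then:
\begin{itemize}
\item[] (N1) every active block $(i,J)$ has $i\in J$;
\item[] (N2) every interferer $k$ of an active block $(i,J)$ has $h_{ik}^2\lo_k\ge1+Q_i$;
\item[] (N3) the interferers of an active block $(i,J)$ have pairwise disjoint windows at receiver $i$;
\item[] (N4) for every $\kappa\in\mathbb R^K$,
\[
\sum_i\mu_i\frac{\psi_i(\kappa)^2}{(1+Q_i)^2}\le\sum_{B=(i,J)}\lambda_B\frac{(\phi_B(\kappa)+\psi_i(\kappa))^2}{N_B^2}.
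\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:nec}. The main point is (N3). If two windows meet, both users add a pulse-position layer, with equal amplitudes at receiver $i$. That receiver need not learn who sent which pulse. This saves $\log2$ nats per frame, while the net cost tends to zero with the frame length.
\end{proof}

For ordinary partitions, which include both bounds treated in \cite{cmb}, we obtain a full classification.

\begin{corollary}\label{cor:part}
Fix an S-HK scheme for the fully connected GIC and a fractional partition $\lambda$ with weights in $\{0,1\}$. Suppose that
\begin{itemize}
\item[] (i) every active block has the form $(i,\{i\})$ or $(i,\{i,k\})$, and
\item[] (ii) no active receiver treats a user of an active two-user block as noise.
\end{itemize}
Then $C_{sum}=S=\sum_B\lambda_BC_B$ on a nonempty open set of channels. If (i) or (ii) fails, these equalities hold together only within a set of measure zero.
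\end{corollary}
\begin{proof}
See Appendix \ref{app:part}.
\end{proof}

In a regular channel, an active block with $K$ users is the only active block, by linear independence. Corollary \ref{cor:part} therefore shows that the block size $K-1$ in Theorem \ref{thm:open} is the largest possible.

Finally, we give a regime in which Theorems \ref{thm:conv} and \ref{thm:nec} match. The conclusion concerns exact capacity at each finite $\gamma>\gamma_0$.

\begin{theorem}\label{thm:high}
Fix an S-HK scheme. Let $P_j=\gamma^{\beta_j}$ and $h_{ij}^2=\gamma^{\alpha_{ij}}$ for $i\ne j$, where these $K^2$ exponents are linearly independent over $\mathbb Q$. Assume $\beta_j>0$ for all $j$, and $\alpha_{ij}+\beta_j<0$ whenever $j\in I(i)$. There is $\gamma_0$ such that, for every $\gamma>\gamma_0$, the channel is regular and the following holds. If
\begin{equation}
h_{ik}^2(1+Q_k)>N_B\quad\text{for every active }B=(i,J)\text{ and }k\in D(i)\setminus J,\label{eq:V}
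\end{equation}
then these statements are equivalent: (a) $C_{sum}=S$; (b) (N1)--(N4) hold; (c) the minimizer satisfies the conditions of Theorem \ref{thm:conv}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:high}.
\end{proof}

\subsection{Relation with existing sum capacity results}
Theorem numbers of \cite{cmb} refer to its arXiv version. Give weight one to each block $(i,\{i\})$, and take $U=[K]$, $s_j=\sigma_j^2$ and $w_j=1$. Then \eqref{eq:A} and \eqref{eq:C} are the two converse conditions of \cite[Thm.~1]{cmb}, and our other conditions hold trivially.

Next, replace the blocks of users $m$ and $k$ by $(m,\{m,k\})$, and take $U=[K]\setminus\{m,k\}$. This gives \cite[Thm.~3]{cmb}, with our $\rho_m$ in place of their $\rho_k$. The condition $\rho_kh_{mk}=1+Q_m$ of that theorem is equality in \eqref{eq:D1}. Its assumption that $m$ and $k$ are decoded at all other active receivers is generically unavoidable, by Corollary \ref{cor:part}. For fractional partitions no such assumption is needed: in Theorem \ref{thm:open}, every link outside the listed blocks may be treated as noise.

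The list of sum rate bounds in \cite[Thm.~2]{cmb} allows one block per receiver, with a common weight $1/l$. The unique minimizer in Theorem \ref{thm:open} has unequal weights, so that list does not always determine $S$ when $K\ge4$. This is why we work with \eqref{eq:S}.

Our improvement concerns joint decoding. We do not claim a larger regime for pure TIN, and we do not recover the 2-user TIN regime of \cite{tj}.

\section{Numerical Results}
We evaluate the conditions on a family of fully connected channels with $K=4$, where every receiver decodes every user. Let $(P_1,P_2,P_3,P_4)=(10^4,2,2,8)$ and
\[
h_{12}^2=h_{41}^2=2,\qquad h_{24}^2=h_{34}^2=13/8,\qquad h_{13}^2=G\in[2,1000].
\]
Let the other seven squared cross gains be at least $10^5$. The blocks of Theorem \ref{thm:open} have $N_{B_1}=10005+2G$, $N_{B_2}=N_{B_3}=16$ and $N_{B_4}=20009$. They are all tight at
\[
(e^{2R_1},\dots,e^{2R_4})=(N_{B_1}/x^2,\ x,\ x,\ 16/x),\qquad x=(16N_{B_1}/20009)^{1/3}\in(2,\,2.13).
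\]
Every other constraint is slack. For those that use one of the seven large gains, this follows from $e^{2\sum_kR_k}<10^5$. The rest follow by substitution. The channel is thus regular, with weights $(2/3,1/3,1/3,1/3)$.

In Theorem \ref{thm:conv}, take $\rho_i=1$, $U=\emptyset$ and $c(2)=B_2$, so that $u_2=16$. Condition \eqref{eq:D1} holds, \eqref{eq:D2} reads $G\ge132$, and \eqref{eq:E} reads $256/(3G)\le1/3$. Hence
\[
C_{sum}=\tfrac16\log\big[256\cdot20009\,(10005+2G)^2\big]\qquad\text{for }256\le G\le1000.
\]
At receiver 1, the window of user 2 is $(2,32)$ and that of user 3 starts at $G$. By (N3), the same scheme is strictly suboptimal for $2\le G<32$. The undecided range is about 9 dB wide.

\section{Conclusions}
We extended the sum capacity theorems of \cite{cmb} to fractional partitions with blocks of any size. On sets of positive measure, a block of three or more users is never active for an optimal S-HK scheme when the weights are integers. With fractional weights and $K\ge4$, a block of $K-1$ users can be active. Our conditions are necessary and sufficient under the hypotheses of Theorem \ref{thm:high}. Exact thresholds remain open at moderate SNR, when undecoded interference exceeds the noise, and when \eqref{eq:V} fails.

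\appendices
\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Random vectors in this appendix lie in $\mathbb R^n$ and have mean zero, and $\bz,\bz'$ are standard Gaussian vectors independent of the other vectors. We say that $\bx$ has \emph{nominal power} $p$ if $E\|\bx\|^2\le np$. If $h(\bx)$ is finite, its \emph{deficit} is
\[
\Delta_p(\bx)=\tfrac n2\log(2\pi ep)-h(\bx)\ge0.
\]
Note that $\Delta_{a^2p}(a\bx)=\Delta_p(\bx)$ for $a\ne0$.

Part (a) of the next lemma is a standard form of the entropy power inequality (EPI). Part (b) is the smart genie of \cite{mk,skc,av}, written in terms of deficits.

\begin{lemma}\label{lem:def}
(a) Let $\bx_t$ be finitely many independent vectors with nominal powers $p_t$ and finite entropies. If $g\ge0$ and $p=g+\sum_tp_t$, then
\[
\Delta_p\Big(\sum_t\bx_t+\sqrt g\,\bz\Big)\le\sum_t\frac{p_t}{p}\Delta_{p_t}(\bx_t).
\]
(b) Let $\bx,\bv$ be independent with nominal powers $x,v$, and let $h(\bv)$ be finite. For $\rho>0$, put $\sigma=(v+\rho^2)/\rho$, $\by=\bx+\bv+\rho\bz$ and $\bg=\bx+\sigma\bz$. Then
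\[
I(\bx;\by,\bg)\le\frac n2\log\Big(1+\frac x{v+\rho^2}\Big)-\Delta_{x+\sigma^2}(\bg)+\Delta_v(\bv).
\]
(c) For the same $\bx,\bv$, we have $\Delta_{x+4v}(\bx+2\sqrt v\,\bz)\le\Delta_{x+v}(\bx+\bv)+\Delta_v(\bv)$.
\end{lemma}
\begin{proof}
(a) Let $\Delta$ be the left side. The EPI gives $pe^{-2\Delta/n}\ge g+\sum_tp_te^{-2\Delta_{p_t}(\bx_t)/n}$. Divide by $p$ and use concavity of the logarithm.

(b) For any real $a$,
\[
I(\bx;\by,\bg)\le h(\bg)+h(\by-a\bg)-h(\sigma\bz)-h(\bv).
\]
Compare with the case where $\bx,\bv$ are white Gaussian with variances $x,v$. Choose $a$ as the regression coefficient in that case, so that equality holds there. The term $h(\by-a\bg)$ is at most its Gaussian value. Hence $I(\bx;\by,\bg)$ exceeds its Gaussian value by at most $\Delta_v(\bv)-\Delta_{x+\sigma^2}(\bg)$. In the Gaussian case, $\bg-\by=(\sigma-\rho)\bz-\bv$ is independent of $(\bx,\by)$, since $(\sigma-\rho)\rho=v$. The Gaussian value is therefore $\frac n2\log(1+x/(v+\rho^2))$.

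(c) Take $\rho=\sqrt v$ in (b), so that $\sigma=2\sqrt v$. We also have
\[
I(\bx;\by,\bg)\ge h(\by)-h(\bv+\rho\bz)\ge\frac n2\log\Big(1+\frac x{2v}\Big)-\Delta_{x+2v}(\by),
\]
and $\Delta_{x+2v}(\by)\le\Delta_{x+v}(\bx+\bv)$ by (a).
\end{proof}

Polyanskiy and Wu \cite{pw} replace a nearly Gaussian signal by a Gaussian one at a cost of the order of the square root of its normalized deficit. We need a linear cost, and obtain it by allowing a margin in the noise level. The proof combines a change of measure, as in \cite{am}, with pairwise distance bounds of the kind found in \cite{kt}.

\begin{lemma}\label{lem:dec}
Let $W$ be uniform on a finite set, with codeword $\bx(W)$. Let $\bv$ be independent of $W$, with nominal power $v$ and finite entropy. Then
\[
H(W\mid\bx(W)+\bv)\le H(W\mid\bx(W)+2\sqrt v\,\bz)+\Delta_v(\bv).
\]
\end{lemma}
\begin{proof}
Put $\bd_{mm'}=\bx(m')-\bx(m)$ and
\[
f_{m,t}(\bu)=\log\sum_{m'}\exp\frac{2\langle\bu,\bd_{mm'}\rangle-\|\bd_{mm'}\|^2}{2t}.
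\]
This is minus the logarithm of the posterior probability of $m$ at the output $\bx(m)+\bu$, computed for Gaussian noise of variance $t$. A mismatched posterior bounds conditional entropy from above, so $H(W\mid\bx(W)+\bv)\le Ef_{W,2v}(\bv)$.

The relative entropy of $\bv$ with respect to $\mathcal N(0,v\bI)$ is at most $\Delta_v(\bv)$. For each $m$, the Donsker--Varadhan inequality gives
\[
Ef_{m,2v}(\bv)\le\Delta_v(\bv)+\log Ee^{f_{m,2v}(\sqrt v\bz)}=\Delta_v(\bv)+\log\sum_{m'}e^{-\|\bd_{mm'}\|^2/(8v)}.
\]
The last term equals $f_{m,4v}(0)$, which is at most $Ef_{m,4v}(2\sqrt v\,\bz)$ by convexity. The average of this over $m$ is $H(W\mid\bx(W)+2\sqrt v\,\bz)$.
\end{proof}

Now take codes with vanishing error probability, messages $W_j$ and codewords $\bx_j$. Subtracting means does not increase power or error probability, so we assume $E\bx_j=0$. By Fano's inequality, $H(W_i\mid\by_i)=o(n)$. Conditioning on the other messages gives
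\begin{equation}
H(W_i\mid\bx_i+\bz)=o(n)\quad\text{for every }i.\label{eq:fano}
\end{equation}

\emph{Step 1: one block.} Let $B=(i,J)$ be active. Write the noise at receiver $i$ as $\rho_i\bz+\sqrt{1-\rho_i^2}\,\bz'$, and set
\[
\bv_i=\sum_{j\in I(i)}h_{ij}\bx_j+\sqrt{1-\rho_i^2}\,\bz',\qquad
\by_B=\sum_{j\in J}h_{ij}\bx_j+\bv_i+\rho_i\bz,\qquad
\bg_B=\sum_{j\in J}h_{ij}\bx_j+\sigma_i\bz.
\]
Put $\Delta_B=\Delta_{M_B}(\bg_B)$ and $E_i=\Delta_{1+Q_i-\rho_i^2}(\bv_i)$. If $\rho_i=1$, then \eqref{eq:A} forces $I(i)=\emptyset$, so $\by_B=\bg_B$, and we put $E_i=0$. Lemma \ref{lem:def}(b), or direct evaluation when $\rho_i=1$, gives $I(W_J;\by_B,\bg_B)\le nC_B-\Delta_B+E_i$.

Since $i\in J$, we have $H(W_i\mid\by_B)=H(W_i\mid\by_i,W_{D(i)\setminus J})=o(n)$. Therefore
\begin{equation}
nR(J)\le nC_B-\Delta_B+E_i+A_B+o(n),\qquad A_B:=H(W_{J\setminus\{i\}}\mid\bg_B,W_i).\label{eq:block}
\end{equation}

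\emph{Step 2: undecoded interference.} For $j\in U$, put $d_j=\Delta_{p_j}(\bx_j+\sqrt{s_j}\,\bz)$. By \eqref{eq:A}, the Gaussian part of $\bv_i$ suffices to give each $\bx_j$, $j\in I(i)$, its own noise of variance $s_j$. Lemma \ref{lem:def}(a) then yields
\[
\sum_i\mu_iE_i\le\sum_{k\in U}L_kd_k.
\]
We claim that, for every $j\in U$,
\begin{equation}
d_j\le\Delta_{b(j)}+\sum_{k\in U}\theta_{jk}d_k.\label{eq:peel}
\end{equation}
Let $b(j)=(i,J)$. If $J=\{j\}$, the claim follows from \eqref{eq:B} and Lemma \ref{lem:def}(a). Otherwise put $v=(h_{ij}^2s_j-\sigma_i^2)/4$, and apply Lemma \ref{lem:def}(c) to
\[
\bx=h_{ij}\bx_j+\sigma_i\bz',\qquad\bv=\sum_{k\in J\setminus\{j\}}h_{ik}(\bx_k+\sqrt{s_k}\,\tilde\bz_k)+\sqrt g\,\tilde\bz_0.
\]
Here the $\tilde\bz_k$ are fresh standard Gaussian vectors, and $g=v-\sum_{k\in J\setminus\{j\}}h_{ik}^2p_k\ge0$ by \eqref{eq:B}. The left side of Lemma \ref{lem:def}(c) is $d_j$. The sum $\bx+\bv$ is a copy of $\bg_{b(j)}$ plus independent Gaussian noise. By Lemma \ref{lem:def}(a), its deficit is at most $\Delta_{b(j)}$, and $\Delta_v(\bv)\le\sum_k\theta_{jk}d_k$. This proves \eqref{eq:peel}.

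All $d_k$ are finite and nonnegative, so \eqref{eq:C} and \eqref{eq:peel} give
\begin{equation}
\sum_i\mu_iE_i\le\sum_{j\in U}w_j\Big(d_j-\sum_{k\in U}\theta_{jk}d_k\Big)\le\sum_{j\in U}w_j\Delta_{b(j)}.\label{eq:noise}
\end{equation}

\emph{Step 3: alignment.} The chain rule, starting from the last interferer of $B=(i,J)$, gives
\[
A_B=\sum_{l\in J\setminus\{i\}}H\Big(W_l\Bigm|h_{il}\bx_l+\sum_{k\prec_Bl}h_{ik}\bx_k+\sigma_i\bz\Big).
\]
The term of the first interferer is $o(n)$ by \eqref{eq:D1} and \eqref{eq:fano}.

Fix any other interferer $l$. For each $k\prec_Bl$, form a copy $\tilde\bg_k$ of $\bg_{c(k)}$ from the true $\bx_k$ and fresh independent copies of all its other terms. These vectors are independent of each other and of $W_l$. Put
\[
\bv=\sum_{k\prec_Bl}\frac{h_{ik}}{h_{c(k)k}}\tilde\bg_k+\sigma_i\bz+\sqrt g\,\bz',\qquad g=\frac{h_{il}^2}4-\sigma_i^2-\sum_{k\prec_Bl}h_{ik}^2u_k.
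\]
By \eqref{eq:D2}, $g\ge0$. The vector $\bv$ has nominal power $h_{il}^2/4$ and equals $\sum_{k\prec_Bl}h_{ik}\bx_k+\sigma_i\bz$ plus an independent vector. By data processing, Lemma \ref{lem:dec} and Lemma \ref{lem:def}(a), the term of $l$ is at most
\[
H(W_l\mid h_{il}\bx_l+\bv)\le H(W_l\mid\bx_l+\bz)+\sum_{k\prec_Bl}\frac{4h_{ik}^2u_k}{h_{il}^2}\Delta_{c(k)}.
\]
Using \eqref{eq:fano} and summing, we get
\begin{equation}
\sum_B\lambda_BA_B\le\sum_k\tau_k\Delta_{c(k)}+o(n).\label{eq:align}
\end{equation}

\emph{Step 4: summation.} Multiply \eqref{eq:block} by $\lambda_B$, sum over the active blocks, and insert \eqref{eq:noise} and \eqref{eq:align}:
\[
n\sum_kR_k\le n\sum_B\lambda_BC_B-\sum_{B\text{ active}}\Big(\lambda_B-\sum_{j:\,b(j)=B}w_j-\sum_{k:\,c(k)=B}\tau_k\Big)\Delta_B+o(n).
\]
The subtracted sum is nonnegative by \eqref{eq:E}. This proves the upper bound. If $\lambda$ is a minimizer, the bound equals the achievable rate $S$.\hfill$\square$

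\section{Proof of Theorem \ref{thm:open}}\label{app:open}
We first set the gains of all links treated as noise to zero. Let $y=2^{K-1}$ and let $\Lambda$ be large. For $2\le k\le K-1$, put
\[
P_1=\Lambda^K,\quad P_k=2,\quad P_K=y,\quad h_{1k}^2=\Lambda^{k-1},\quad h_{kK}^2=2-3/y.
\]
Then $N_{B_k}=2y$ and $N:=N_{B_1}\sim\Lambda^K$. Put $h_{K1}^2=(2N-1-y)/P_1$. This tends to $2$ and gives $N_{B_K}=2N$. The rates
\[
e^{2R_1}=N/2^{K-2},\qquad e^{2R_k}=2,\qquad e^{2R_K}=y
\]
are tight on $B_1,\dots,B_K$. For large $\Lambda$, all proper sub-blocks are slack:
\begin{itemize}
\item At receiver $k$, we have $2<3$ and $y<2y-2$.
\item At receiver $K$, we have $y<1+y$ and $N/2^{K-2}<2N-y$.
\item At receiver 1, $e^{2R(J)}\le N/2<1+P_1$ if $1\in J$, and $e^{2R(J)}\le2^{K-2}<1+2\Lambda$ otherwise.
\end{itemize}
Give every remaining decoded link a gain with $h_{ij}^2P_j>e^{2\sum_kR_k}$, so that all other blocks are slack too. The incidence vectors of $B_1,\dots,B_K$ are linearly independent, and the weights in \eqref{eq:hub} form a fractional partition. They are therefore the unique minimizer.

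Take $\rho_i^2=3/4$, so that $\sigma_i^2=4/3$. Since $h_{kK}^2\ge13/8$, condition \eqref{eq:D1} holds strictly. Take $c(k)=B_k$ for all $k$. For $2\le k\le K-1$, the number $u_k$ does not depend on $\Lambda$. Hence \eqref{eq:D2} holds strictly for large $\Lambda$, and $\sum_k\tau_k=O(1/\Lambda)$.

Take $U=[K]$ and
\[
b(1)=B_K,\qquad b(k)=B_k\ \ (2\le k\le K-2),\qquad b(K-1)=B_1,\qquad b(K)=B_{K-1}.
\]
Row $K-1$ of the matrix $F$ in Lemma \ref{lem:choice} has entries at most $1/\Lambda$. The other nonzero entries are $F_{jK}$ for $j\le K-2$ and $F_{K,K-1}$, and they converge. Thus $F$ tends to a nilpotent matrix. Fix $\Lambda$ so large that its spectral radius is below $1/8$ and $\sum_k\tau_k<1/(K-1)$.

Use the choice in Lemma \ref{lem:choice}. At this channel $L=0$ and $w=0$, so \eqref{eq:A} and \eqref{eq:E} hold strictly. All the quantities vary continuously with the gains and powers, and the unique minimizer persists. Theorem \ref{thm:conv} therefore applies throughout a neighborhood. The fully connected channels in this neighborhood form the required open set.\hfill$\square$

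\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}
Let $R$ be an optimal rate vector of the scheme. If $k\in B$ and $B$ is active, subtracting the constraint for $B$ without $k$ from the tight constraint for $B$ gives $e^{2R_k}\ge N_B/(N_B-h_{Bk}^2P_k)>1$. If $B=(i,J)$ is active and $k\in D(i)\setminus J$, the constraint for $J\cup\{k\}$ gives $e^{2R_k}\le1+h_{ik}^2P_k/N_B$. Also $e^{2R_k}\le1+P_k/(1+Q_k)$. With $n_k=P_k/(e^{2R_k}-1)$, these inequalities say that
\begin{equation}
\lo_k\le n_k<n_k+P_k\le\hi_k.\label{eq:win}
\end{equation}
If a condition fails, we construct a scheme with sum rate above $S$. In each case we use the fact that small changes $\delta_B$ change $S$ by $\sum_B\lambda_B\delta_B$.

\subsection{Conditions (N1) and (N4)}
With simultaneous nonunique decoding, receiver $i$ needs only the constraints with $i\in J$ \cite{bet}. If an active block has $i\notin J$, we may therefore increase its $C_B$, which increases the sum rate. This proves (N1).

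For (N4) we use power control, as is familiar for two users \cite{sas}. Code across two equal time slots with powers $P_j\pm\epsilon\kappa_j$. For $B=(i,J)$, this changes $C_B$ by
\[
\frac{\epsilon^2}4\left[\frac{\psi_i(\kappa)^2}{(1+Q_i)^2}-\frac{(\phi_B(\kappa)+\psi_i(\kappa))^2}{N_B^2}\right]+O(\epsilon^4).
\]
If (N4) fails, the sum rate increases for small $\epsilon$.

\subsection{Pulse-position layers}
The next lemma records the classical threshold behavior of orthogonal signaling, to accuracy $o(1)$. The term $\log2$ is the ordering ambiguity of a shared codebook, which is also exploited in unsourced random access \cite{pol}.

\begin{lemma}\label{lem:ppm}
Let $\omega_1,\omega_2$ be independent and uniform on $[m]$, and let
\[
\by=\sqrt{2\log m}\,(a_{1,m}\be_{\omega_1}+a_{2,m}\be_{\omega_2})+\bz\in\mathbb R^m,
\]
where $\be_r$ is the $r$th unit vector and $\bz$ is independent standard Gaussian noise. Assume $a_{t,m}=a_t+O(m^{-1}\log m)$ and $|a_t|\ne1$ for $t=1,2$, and that $a_{1,m}=a_{2,m}$ if $a_1=a_2$. Then, as $m\to\infty$,
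\[
I(\omega_1,\omega_2;\by)=\sum_{t=1}^2\min(a_t^2,1)\log m-\mathbf 1\{a_1=a_2,\ |a_1|>1\}\log2+o(1).
\]
If $|a_1|>1$ and $a_1\ne a_2$, then also $I(\omega_1;\by)=\log m-o(1)$.
\end{lemma}
\begin{proof}
Suppose first that $|a_1|>1$. For small fixed $\eta>0$, list the coordinates $r$ with $|y_r/\sqrt{2\log m}-a_1|<\eta$. By the Gaussian tail bound and a union bound, the list is $\{\omega_1\}$ if $a_1\ne a_2$, and $\{\omega_1,\omega_2\}$ if $a_1=a_2$, except with probability $O(m^{-\epsilon})$ for some $\epsilon>0$. By Fano's inequality, this set has conditional entropy $o(1)$ given $\by$. That proves the last claim.

If moreover $a_1=a_2$, then $\by$ depends on the positions only through the set $\{\omega_1,\omega_2\}$. Its entropy is $2\log m-(1-1/m)\log2$, which proves the formula in this case.

Suppose next that $|a_1|<1$. Fix $c\in(a_1^2,1)$ and put
\[
f(y)=\min\big\{\exp\big(a_{1,m}\sqrt{2\log m}\,y-a_{1,m}^2\log m\big),\ m^c\big\}.
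\]
Using the posterior proportional to $f(y_r)$ gives
\[
I(\omega_1;\by)\ge E\log f(y_{\omega_1})-E\log\Big(\frac1m\sum_rf(y_r)\Big).
\]
Given $\omega_1\ne\omega_2$, the exponent at $y_{\omega_1}$ is Gaussian with mean $a_{1,m}^2\log m$ and variance $2a_{1,m}^2\log m$. Truncating it at $c\log m$ changes its mean by $o(1)$. The event $\omega_1=\omega_2$ contributes $O(m^{-1}\log m)$. So the first expectation is $a_1^2\log m+o(1)$. A coordinate without a pulse has $Ef(y_r)\le1$, so by Jensen's inequality the second expectation is at most $\log(1+2m^{c-1})=o(1)$.

Thus, unless $a_1=a_2$ and $|a_1|>1$, we have $I(\omega_t;\by)\ge\min(a_t^2,1)\log m-o(1)$ for both $t$. By independence,
\[
I(\omega_1;\by)+I(\omega_2;\by)\le I(\omega_1,\omega_2;\by)\le I(\omega_1;\by\mid\omega_2)+I(\omega_2;\by\mid\omega_1).
\]
The $t$th term on the right is at most $\log m$. It is also at most half the pulse energy, which is $a_{t,m}^2\log m$. The formula follows.
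\end{proof}

\subsection{Conditions (N2) and (N3)}
We may assume (N1). Let $T$ be a set of one or two users. For $k\in T$, choose a real $t_k$ with $t_k^2\in(\lo_k,\hi_k)$. We avoid the finitely many values for which $h_{jk}^2t_k^2$ equals $1+Q_j$ or some $N_B$.

Divide time into frames of $m$ symbols. In each frame, user $k\in T$ adds the pulse $t_k\sqrt{2\log m}\,\be_{\omega_k}$ and lowers its Gaussian power by $2t_k^2(\log m)/m$. The positions $\omega_k$ carry an extra message, using a random codebook with i.i.d.\ uniform entries across frames. Each receiver first decodes its Gaussian layers as before, treating all pulses as noise. In the random coding ensemble this noise is i.i.d.\ over frames, so the MAC coding theorem applies to frames. Receiver $k\in T$ then removes the decoded layers and decodes its own pulses.

Let $\mathcal I_j(N)$ be the mutual information between the positions and the sum of the pulses at receiver $j$, observed in Gaussian noise of variance $N$. For $B=(j,J)$, the new constraint $C'_B$ on the Gaussian layers satisfies
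\[
mC'_B=\frac m2\log\frac{N'_B}{1+Q'_j}+\mathcal I_j(N'_B)-\mathcal I_j(1+Q'_j),
\]
where primes on the right refer to the reduced powers. In particular, $C'_B-C_B=O(m^{-1}\log m)$ for all blocks.

Let $B$ be active. For $k\in T$, put $\xi=h_{jk}^2t_k^2/N_B$ and $\zeta=h_{jk}^2t_k^2/(1+Q_j)\ge\xi$. Expand the logarithm and apply Lemma \ref{lem:ppm}, with $a_2=0$ if $|T|=1$. Up to $o(1)$, user $k$ contributes the following multiple of $\log m$ to $m(C'_B-C_B)$.
\begin{itemize}
\item If $k\in J$, then $\xi<1$, and the multiple is $-\xi+\xi-\min(\zeta,1)=-\min(\zeta,1)$.
\item If $k\in D(j)\setminus J$, then $\xi>1$, and the multiple is $1-1=0$.
\item If $k\in I(j)$ or $h_{jk}=0$, the multiple is $(\zeta-1)^+-(\xi-1)^+\ge0$.
\end{itemize}
These cases are exhaustive by (N1). There is one further term, $+\log2$, exactly when two pulses have equal amplitudes at receiver $j$ and $\xi<1<\zeta$. Call such a block \emph{aligned}.

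Suppose that, when $|T|=2$, the two amplitudes differ at both receivers in $T$. Since $t_k^2>1+Q_k$, each extra message carries $\log m-o(1)$ nats per frame. As $\sum_{B\ni k}\lambda_B=1$, the new sum rate $S'$ satisfies
\begin{equation}
m(S'-S)\ge\sum_{k\in T}\ \sum_{B=(j,J)\ni k}\lambda_B\Big(1-\frac{h_{jk}^2t_k^2}{1+Q_j}\Big)^+\log m+\sum_{B\text{ aligned}}\lambda_B\log2-o(1).\label{eq:gain}
\end{equation}

If (N2) fails for user $k$, take $T=\{k\}$ and $t_k^2$ slightly above $\lo_k$. The first sum in \eqref{eq:gain} then tends to infinity.

Suppose (N2) holds and (N3) fails for interferers $k,l$ of $B=(i,J)$. Choose $a^2$ in both windows, avoiding finitely many values. Take $T=\{k,l\}$, $t_k=a/h_{ik}$ and $t_l=a/h_{il}$. By regularity, the amplitudes differ at receivers $k$ and $l$. Since $1+Q_i<a^2<N_B$, the block $B$ is aligned. Hence $m(S'-S)\ge\lambda_B\log2-o(1)$.

In both cases $S'>S$ for some finite $m$.\hfill$\square$

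\section{Proof of Corollary \ref{cor:part}}\label{app:part}
Assume (i) and (ii). Set all $P_j=1$, and $h_{ik}^2=3/2$ for each active pair $(i,\{i,k\})$. Make the other decoded gains large and the undecoded gains zero. Take $e^{2R_j}=\sqrt{7/2}$ for paired users and $e^{2R_j}=2$ for the others. This $R$ is feasible and tight exactly on the active blocks, so $\lambda$ is the unique minimizer.

Take $\rho_i^2=3/4$, and let $U$ be the set of unpaired users, which is allowed by (ii). Then $F=0$ and $\tau=0$. Lemma \ref{lem:choice} and the continuity argument of Appendix \ref{app:open} give the open set.

Conversely, suppose that the equalities hold at a regular channel, so that $\lambda$ is its minimizer. Each user lies in one active block. Hence the windows of all interferers of an active block $B$ have the same right endpoint $N_B$. They are nonempty, so (N1) and (N3) give (i).

Suppose (i) holds and (ii) fails. Then $j\in I(i)$ for an active receiver $i$ and a user $j$ with partner $j'$. Choose one user from each active block, taking $j'$ from the block of $j$. Restrict $\kappa$ to these users and $j$. The equations
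\[
\phi_B(\kappa)+\psi_{i'}(\kappa)=0\ \text{ for all active }B=(i',J),\qquad\psi_i(\kappa)=1
\]
form a square system. Its determinant is a polynomial in the gains. It is nonzero when $h_{ij}$ is the only nonzero undecoded gain, since the last equation then determines $\kappa_j$ and each other equation determines one further unknown. The system is thus solvable for almost every channel, and a solution violates (N4).\hfill$\square$

\section{Proof of Theorem \ref{thm:high}}\label{app:high}
Consider the nonzero polynomials that compare pairs of vertices of \eqref{eq:S}. Distinct monomials are distinct powers of $\gamma$, so each polynomial eventually has a fixed nonzero sign. The minimizer $\lambda$ is therefore unique and independent of $\gamma$ for large $\gamma$. Since $\alpha_{il}\ne\alpha_{ik}+\alpha_{kl}$, the channel is regular.

Theorems \ref{thm:conv} and \ref{thm:nec} give (c)$\Rightarrow$(a)$\Rightarrow$(b). It remains to show that (c) eventually holds along any sequence $\gamma\to\infty$ on which (b) and \eqref{eq:V} hold. On such a sequence, $Q_k\to0$ and $\lo_k=1+Q_k\to1$. Take $\rho_i^2=1/2$, so that $\sigma_i^2\to2$.

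\emph{Step 1: each active receiver has one active block.} The function $J\mapsto C_{(i,J)}$ is strictly submodular, so two tight blocks at one receiver are nested. Suppose that $B=(i,J)$ and $B'=(i,J')$ are active with $J\subsetneq J'$. List $J'\setminus J$ as $k_1,k_2,\dots$ in increasing order of their disjoint windows. Then
\[
h_{ik_t}^2n_{k_t}>N_B+\sum_{r<t}h_{ik_r}^2P_{k_r}\quad\text{for every }t.
\]
For $t=1$ this follows from \eqref{eq:V} and \eqref{eq:win}. The induction step follows from $h_{ik_{t+1}}^2n_{k_{t+1}}\ge h_{ik_t}^2(n_{k_t}+P_{k_t})$, which holds by (N3) and \eqref{eq:win}. The product of the factors $e^{2R_{k_t}}=1+P_{k_t}/n_{k_t}$ is therefore less than $N_{B'}/N_B$. This contradicts the tightness of both blocks. We write $B_i=(i,J_i)$ for the active block of receiver $i$.

\emph{Step 2: decoded interference.} By (N2), each interferer $k$ of $B_i$ has $\alpha_{ik}\ge0$. Hence $\alpha_{ik}>0$ and $h_{ik}^2\to\infty$. If $k\prec_{B_i}l$, then (N3) gives $h_{ik}^2\hi_k/h_{il}^2\le\lo_l=O(1)$. This ratio is asymptotic to a power of $\gamma$ whose exponent contains one $\beta_j$ with coefficient one. The exponent is thus nonzero, and the ratio tends to zero.

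Let $c(k)$ attain the minimum defining $\hi_k$, so that $u_k=O(\hi_k)$. Then \eqref{eq:D1} and \eqref{eq:D2} eventually hold, and $\tau_k\to0$.

\emph{Step 3: a matching.} The incidence vectors of the sets $J_i$ are linearly independent, so these sets have distinct representatives $\pi(i)\in J_i$. Choose $\pi$ to maximize $\prod_ih_{i\pi(i)}^2$. For $j=\pi(i)$, put
\[
b(j)=B_i,\qquad f_j=N_{B_i}/h_{ij}^2,\qquad F_{jk}=h_{ik}^2/h_{ij}^2\quad(k\in J_i\setminus\{j\}).
\]
For an unmatched user $j$, put $f_j=\infty$. All other entries of $F$ are zero. View $F$ as a weighted directed graph, and let $F(\Gamma)$ be the product of the weights along a simple path or cycle $\Gamma$.

With $\alpha_{ii}=0$, the arc from $\pi(i)$ to $k$ has exponent $\alpha_{ik}-\alpha_{i\pi(i)}$. This is a nonzero linear form in the exponents of receiver $i$, and it determines $k$. Hence distinct simple paths with the same endpoints have distinct exponents, and every cycle has nonzero exponent. Shifting $\pi$ along a cycle gives another system of representatives, so by maximality every cycle weight tends to zero.

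It follows that the spectral radius of $F$ tends to zero, and that all principal minors of $\bI-tF$ tend to one for fixed $t$. Expanding the cofactors along paths gives
\begin{equation}
\big[(\bI-tF)^{-1}\big]_{jl}=\sum_{\Gamma:\,j\to l}t^{|\Gamma|}F(\Gamma)\,(1+o(1)).\label{eq:path}
\end{equation}
The sum is over simple paths, $|\Gamma|$ is the number of arcs, and the empty path is included when $j=l$.

\emph{Step 4: undecoded interference.} We have $N_{B_i}\ge P_i\to\infty$. In (N4), use $(\phi+\psi)^2\le2\phi^2+2\psi^2$ and absorb the $\psi^2$ terms into the left side. This gives
\[
\max_{i\text{ active}}|\psi_i(\kappa)|\le c_0\max_{i\text{ active}}|\phi_{B_i}(\kappa)|/N_{B_i},
\]
with $c_0$ independent of $\gamma$ and $\kappa$.

Take $\kappa=(\bI+F)^{-1}\be_l$. Since $\phi_{B_i}(\kappa)=h_{i\pi(i)}^2[(\bI+F)\kappa]_{\pi(i)}$, the right side is $c_0/f_l$. By \eqref{eq:path}, $\psi_i(\kappa)$ is a sum of terms $\pm h_{ij}^2F(\Gamma)(1+o(1))$ over $j\in I(i)$ and paths $\Gamma:j\to l$. Their exponents are distinct, by Step 3 and because undecoded gains do not occur in $F$. The largest term therefore dominates. So, whenever such a path exists, $l$ is matched and $h_{ij}^2F(\Gamma)f_l=O(1)$.

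The last expression is a sum of powers of $\gamma$, and $\alpha_{ij}$ has a positive coefficient in each exponent. None of these exponents is zero, and hence
\begin{equation}
h_{ij}^2F(\Gamma)f_l\to0\quad\text{for active }i,\ j\in I(i)\text{ and }\Gamma:j\to l.\label{eq:small}
\end{equation}

Let $U$ be the set of users reachable from $\bigcup_{i\text{ active}}I(i)$. Every $j\in U$ is matched, and all users of $b(j)$ lie in $U$. Apply Lemma \ref{lem:choice} to the restriction of $F$ to $U$. Since $r_l=O(f_l)$, equations \eqref{eq:path} with $t=8$ and \eqref{eq:small} give $h_{ij}^2p_j\to0$ for active $i$ and $j\in I(i)$. Thus \eqref{eq:A} eventually holds and $L_k\to0$. Conditions \eqref{eq:B} and \eqref{eq:C} hold with $w_j\to0$. As also $\tau_k\to0$ and $\lambda$ is fixed, \eqref{eq:E} eventually holds. This proves (c).\hfill$\square$

\end{document}
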